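# The Limit of the Coherence Bound for Sensing Matrices From Algebraic Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Gao, Ge and Zhang attach a binary $m\times n$ sensing matrix to a curve over $\mathbb F_q$, a set of $N$ rational points and a divisor $G$, and bound its coherence by $\deg G/N$. We determine how small this bound can be. For every $q$ and every dimension $\ell(G)=\ell\ge2$, its minimum is $1/(q-1)-\ell/(q^\ell-1)$. The inequality is essentially due to Homma, and we prove that it is always attained. It follows that Homma's constant $D(q)$ equals $q-1$ for every $q$. The extremal matrices do not compress, but the same construction yields infinite families that do. For every $q\ge3$, the bound $(q+2)/(q^2-1)$ is achieved with $n$ superpolynomial in $m$. For every sufficiently large $q$, primes included, the bound $10/(q-1)$ is achieved with $m\le(\log n)^{4\sqrt q}$.

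**Index Terms**—Algebraic curve, coherence, compressed sensing, cyclotomic function field, Goppa bound, Homma's constant.

## I. INTRODUCTION

In compressed sensing, a sparse vector $x\in\mathbb R^n$ is to be recovered from $\Phi x$, where $\Phi$ has $m\ll n$ rows. A standard sufficient condition is the restricted isometry property (RIP) of order $k$, which asks that
$$(1-\delta_k)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_k)\|x\|_2^2$$
for all $k$-sparse $x$, with $\delta_k$ small. For deterministic matrices with unit columns, it is usually verified through the coherence $\mu(\Phi)$, the largest absolute inner product of two distinct columns.

*Lemma 1.1 ([4, Proposition 1]):* A matrix with unit columns and coherence $\mu$ has $\delta_k\le(k-1)\mu$.

DeVore [5] obtained binary matrices of small coherence from polynomials. Li, Gao, Ge and Zhang [12] replaced the polynomials by a Riemann–Roch space $\mathcal L(G)$ on a curve over $\mathbb F_q$, evaluated at $N$ rational points. Their matrices have
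$$m=qN,\qquad n=q^{\ell(G)},\qquad \mu\le\mu^*:=\frac{\deg G}{N}.$$
We call $\mu^*$ the *designed coherence*. The construction allows any curve, which raises the question of what the best curve can achieve over a given field.

The usual way to make $\ell(G)$ large is to take $\deg G$ above the genus. The Drinfeld–Vlăduţ bound then forces $\mu^*\ge(1-o(1))/(\sqrt q-1)$ as $N\to\infty$. Ben-Aroya and Ta-Shma [3] showed that divisors of smaller degree on Hermitian curves are also useful, but their dimensions are bounded when $q$ is fixed.

A closely related question has been studied in finite geometry. Let $M_q(d)$ be the largest number of rational points on an irreducible curve of degree $d$ in a projective space of any dimension over $\mathbb F_q$. Homma [8] introduced
$$D(q)=\limsup_{d\to\infty}\frac{M_q(d)}d .$$
Beelen, Montanucci and Vicino [2] deduced $D(q)\le q-1$ from an inequality of Homma. The lower bounds in [2] and [8] are of order at most $\sqrt q$. To our knowledge, $D(q)$ had not been determined for any $q$.

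In this paper, we show that the least designed coherence in dimension $\ell(G)=\ell\ge2$ is exactly
$$\beta_q(\ell)=\frac1{q-1}-\frac{\ell}{q^\ell-1},$$
and that $D(q)=q-1$. Every matrix of the above type with $n>m\log_q n$ has $\mu^*\ge1/(q-1)$. We approach this limit with the following infinite families. In each of them, $q$ and $\varepsilon>0$ are fixed and $n\to\infty$.

| Field size | Upper bound on $(q-1)\mu^*$ | Number of rows |
|---|---|---|
| every $q\ge3$ | $1+1/(q+1)$ | $\log m\le(\log n)^{1/2+o(1)}$ |
| every $q\ge q_0(\varepsilon)$ | $1+\varepsilon$ | $\log m\le(\log\log n)^{C(\varepsilon)}$ |
| squares and powers of $2$, $q\ge q_0(\varepsilon)$ | $2+\varepsilon$ | $m\le(\log n)^{4\sqrt q}$ |
| every $q\ge q_0$ | $10$ | $m\le(\log n)^{4\sqrt q}$ |

Thus, for large fixed $q$ and polylogarithmically many rows, the sparsity that can be certified by the bound of [12] and Lemma 1.1 is of order exactly $q$. These results concern the reach of that bound. They do not give fewer rows than other deterministic methods, such as that of Porat and Rothschild [15].

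All our curves are pullbacks of Lang's isogeny [10] on a torus. The extremal ones are the cyclotomic function fields of Carlitz and Hayes [7], which Quebbemann [16] used for coding. The functions we use on them are essentially Thakur's Gauss sums [20]. The key observation is that such a cover divides pole orders by $q-1$ while keeping the chosen points split.

Section II collects the facts we need. Section III gives the lower bound, the construction and the extremal curves. Section IV contains the families in the table, and Section V concludes.

## II. BACKGROUND

### A. Algebraic Curves

Unless it is described as embedded, a curve is smooth, projective and absolutely irreducible over $\mathbb F_q$. Our notation follows [19]. We write $v_P$ for the valuation at a place $P$ and $\ell(G)=\dim\mathcal L(G)$. Tensor products are over $\mathbb F_q$, and $\log$ is the natural logarithm.

By the Hasse–Weil theorem, a curve of genus $g$ has at most $(1+\sqrt q)^{2g}\le(4q)^g$ divisor classes of each degree. The number $b_a$ of its places of degree $a$ satisfies [19, Corollary 5.2.10]
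$$|ab_a-q^a|\le(2+7g)q^{a/2}.\tag{1}$$

For embedded curves we use Homma's inequality, written in our notation.

*Theorem 2.1 ([8, Theorem 3.2]):* A nondegenerate irreducible curve of degree $d$ in $\mathbb P^{\ell-1}$ over $\mathbb F_q$ has at most $d/\beta_q(\ell)$ rational points.

### B. Curves With Many Rational Points

Let $A(q)$ be the upper limit of $\#Y(\mathbb F_q)/g$ over curves $Y$ of genus $g\to\infty$. We use three known estimates.

- $A(q)\ge c\log q$ for an absolute constant $c>0$ (Serre; see [13]).
- $A(q)=\sqrt q-1$ if $q$ is a square (see [19]).
- $A(2^{2k+1})\ge 2(2^{k+1}-1)/\big(3+\tfrac1{2^k-1}\big)$ for $k\ge1$ [1].

In particular, $A(q)>\sqrt q/2$ for all large squares and all large powers of $2$.

We also need the Golod–Shafarevich criterion.

*Theorem 2.2 (see [18]):* Let $q$ be odd, and let $T$ be a nonempty finite set of places of a function field $K$ over $\mathbb F_q$. Suppose that $K$ has an unramified elementary abelian $2$-extension of rank at least $2+2\sqrt{|T|+1}$ in which $T$ splits completely. Then $K$ has unramified extensions of arbitrarily large finite degree in which $T$ splits completely.

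## III. MAIN RESULT

### A. Review of the Construction and a Lower Bound

A *triple* $(X,\mathcal P,G)$ consists of a curve $X$, a set $\mathcal P$ of $N\ge1$ rational points, and a divisor $G$ whose support avoids $\mathcal P$. The matrix of [12] has rows indexed by $\mathcal P\times\mathbb F_q$ and columns indexed by $\mathcal L(G)$. Its entry in row $(P,a)$ and column $f$ is $N^{-1/2}$ if $f(P)=a$, and is $0$ otherwise. Two distinct functions agree at no more than $\deg G$ points of $\mathcal P$, which gives $\mu\le\mu^*$.

The next statement is Homma's inequality for triples. We include a proof because $\mathcal L(G)$ need not separate the points of $\mathcal P$.

*Theorem 3.1:* Every triple with $\ell(G)=\ell\ge1$ satisfies $\mu^*\ge\beta_q(\ell)$. If moreover $\mu^*<1/(q-1)$, then $n\le m\log_q n$.

*Proof:* For $P\in\mathcal P$ we have $\ell(G-iP)\ge\ell-i$. Hence
$$\sum_{0\ne f\in\mathcal L(G)}v_P(f)\ge\sum_{i=1}^{\ell}(q^{\ell-i}-1)=(q^\ell-1)\beta_q(\ell).$$
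Each nonzero $f$ satisfies $\sum_{P\in\mathcal P}v_P(f)\le\deg G$, so summing over $P$ proves the first claim.

If $\mu^*<1/(q-1)$, then
$$1\le N-(q-1)\deg G\le\frac{(q-1)N\ell}{n-1}.$$
Therefore $n\le qN\ell=m\log_q n$. ∎

### B. Main Construction

Let $Y$ be a curve with function field $K$. Let $S$ be a nonempty set of rational points of $Y$, and let $D$ be an effective divisor whose support avoids $S$. Put $E=\mathbb F_{q^r}$. Choose a finite set
$$U\subseteq\{u\in E\otimes\mathcal L(D):\ u(P)=1\text{ for all }P\in S\}.$$
Let $\Gamma$ be the multiplicative group generated by $U$. Its torsion elements are constants with value $1$ on $S$, so $\Gamma$ is free abelian. Denote its rank by $\rho$.

*Theorem 3.2:* There is an abelian cover $\pi:X\to Y$ over $\mathbb F_q$ in which $S$ splits completely and for which the triple with
$$\mathcal P=\pi^{-1}(S),\qquad G=\Big\lfloor\frac{\pi^*D}{q-1}\Big\rfloor$$
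has the following properties. The floor is taken coefficientwise.

1. $N\le|S|(q^r-1)^\rho$.
2. $\mu^*\le\dfrac{\deg D}{(q-1)|S|}$.
3. If all coefficients of $\operatorname{div}(u)+D$ are at most $q-2$ for every $u\in U$, then $\ell(G)\ge|U|$.

*Proof:* For a field $\Omega\supseteq K$, let $\tau$ be the $E$-algebra endomorphism of $E\otimes\Omega$ that raises elements of $\Omega$ to the $q$th power. Its fixed ring is $E$. For $u\in\Gamma$, consider the equation
$$\tau(y)=uy.\tag{2}$$
Fix a basis $\omega_1,\dots,\omega_r$ of $E$ over $\mathbb F_q$ and write $y=\sum_j\omega_j\otimes y_j$. Then (2) becomes
$$y_i^q=\sum_j a_{ij}y_j\qquad(1\le i\le r),\tag{3}$$
where $(a_{ij})$ is the matrix of multiplication by $u$. This matrix is invertible over $K$, and its entries lie in $\mathcal L(D)$ when $u\in U$.

*The cover.* Let $P\in S$, with completion $K_P=\mathbb F_q((t))$. On $E\otimes K_P=E((t))$, the map $\tau$ is the substitution $t\mapsto t^q$. Since $u\in1+tE[[t]]$, the product
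$$y=\prod_{i\ge0}\tau^i(u)^{-1}$$
converges to a solution of (2) in $1+tE[[t]]$. The quotient of any other solution by $y$ is fixed by $\tau$. Hence, over an algebraic closure of $K_P$, the solutions are exactly the $q^r$ elements of $Ey$.

It follows that all solutions have their coordinates in $K_P$ and are algebraic over $K$. They are separable over $K$, since the Jacobian matrix $(-a_{ij})$ of (3) is invertible.

Let $F$ be generated over $K$ by the coordinates of all solutions for all $u\in U$. Then $F/K$ is a finite Galois extension that embeds in $K_P$ for each $P\in S$. Thus $S$ splits completely, and $F$ has constant field $\mathbb F_q$. Let $X$ be the curve with function field $F$. Note that $E\otimes F$ is a field.

Solutions for $u$ and $u'$ multiply to a solution for $uu'$, so every $u\in\Gamma$ has a nonzero solution $y_u\in E\otimes F$. For $\gamma\in\operatorname{Gal}(F/K)$ we have
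$$\gamma(y_u)=\chi_u(\gamma)\,y_u,\qquad\chi_u(\gamma)\in E^\times .$$
The map $\gamma\mapsto(u\mapsto\chi_u(\gamma))$ is an injective homomorphism into $\operatorname{Hom}(\Gamma,E^\times)$. Hence $\pi$ is abelian of degree at most $(q^r-1)^\rho$. Since $N=|S|\deg\pi$ and $\deg\pi^*D=\deg\pi\cdot\deg D$, claims 1 and 2 follow.

*The poles.* Let $u\in U$, and let $y_1,\dots,y_r$ be the coordinates of $y_u$. At a place $R$ of $F$, let $c$ be the coefficient of $\pi^*D$ and put $v=\min_jv_R(y_j)$. Taking an index $i$ that attains the minimum in (3) gives $qv\ge v-c$. Since $v$ is an integer, $v\ge-\lfloor c/(q-1)\rfloor$. Therefore
$$y_u\in E\otimes\mathcal L(G).\tag{4}$$

*The dimension.* Eigenvectors for distinct characters are linearly independent. By (4), it remains to show that the characters $\chi_u$, $u\in U$, are distinct under the hypothesis of claim 3.

Suppose that $\chi_u=\chi_{u'}$. Then $z=y_u/y_{u'}$ lies in $E\otimes K$, and
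$$u/u'=\tau(z)/z=\sigma(z)^q/z,$$
where $\sigma$ fixes $K$ and acts on $E$ by $\alpha\mapsto\alpha^{1/q}$.

Assume that $z$ is nonconstant, and let $a\ge1$ be the largest order of a zero of $z$. This is also the largest order of a zero of $\sigma(z)$. At a place where $\sigma(z)$ has order $a$, the function $u/u'$ has order at least $qa-a\ge q-1$. But $\operatorname{div}(u/u')\le\operatorname{div}(u)+D$, whose coefficients are at most $q-2$. Hence $z$ is constant, and $u=u'$. ∎

### C. Curves Attaining the Lower Bound

*Theorem 3.3:* For every prime power $q$ and every $\ell\ge2$, there is a triple with $N=q^\ell-1$, dimension $\ell$ and $\mu^*=\beta_q(\ell)$.

*Proof:* Apply Theorem 3.2 to $Y=\mathbb P^1$ with coordinate $x$, taking
$$S=\{0\},\qquad D=\infty,\qquad r=\ell,\qquad U=\{u\},\quad u=1-\lambda x,$$
where $E=\mathbb F_q(\lambda)$. Let $y_1,\dots,y_\ell\in\mathcal L(G)$ be the coordinates of $y_u$. With indices modulo $\ell$, put
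$$\eta_i=\sum_j\omega_j^{q^i}y_j,\qquad u_i=1-\lambda^{q^i}x.$$
The matrix $(\omega_j^{q^i})$ is invertible, so the $\eta_i$ and the $y_j$ have the same span over $E$.

Conjugating (2) by the automorphisms of $E$ gives $\eta_{i-1}^q=u_i\eta_i$. Iterating this relation $\ell$ times, we obtain
$$\eta_i^{\,q^\ell-1}=\prod_{a=0}^{\ell-1}u_{i-a}^{\,q^a}.\tag{5}$$

The $u_i$ have distinct simple zeros. By (5) with $i=k$, the ramification index above the zero of $u_k$ is divisible by $q^\ell-1$. Since $\deg\pi\le q^\ell-1$, equality holds, and there is a single geometric point $R_k$ above that zero. Moreover,
$$v_{R_k}(\eta_{k+a})=q^a\qquad(0\le a<\ell).\tag{6}$$
These orders are distinct and positive. Hence $y_1,\dots,y_\ell$ are linearly independent, and they all vanish at every $R_k$.

The divisor $\sum_kR_k$ is defined over $\mathbb F_q$, and its support avoids both $\mathcal P$ and the support of $G$. Put $G'=G-\sum_kR_k$. Then
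$$\ell(G')\ge\ell,\qquad\deg G'\le\frac{q^\ell-1}{q-1}-\ell=N\beta_q(\ell).$$
Since $\beta_q$ is strictly increasing, Theorem 3.1 forces equality in both inequalities. ∎

Gabber [6] and Poonen [14] proved that smooth curves through all rational points of a projective space exist. In the plane, the least degree is $q+2$, by work of Tallini and of Homma and Kim (see [9]). The curves above give the least degree in every dimension.

*Corollary 3.4:* For every $q$ and every $\ell\ge2$, the least degree of an absolutely irreducible curve over $\mathbb F_q$ in $\mathbb P^{\ell-1}$ that contains all rational points is
$$d_\ell=q^{\ell-2}+2q^{\ell-3}+\dots+(\ell-1).$$
This degree is attained by a smooth curve. Consequently, $D(q)=q-1$.

*Proof:* We have $d_\ell=\beta_q(\ell)(q^\ell-1)/(q-1)$. A curve through all rational points is nondegenerate, so Theorem 2.1 shows that its degree is at least $d_\ell$.

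Let $C$ be the image of $\varphi=(y_1:\dots:y_\ell):X\to\mathbb P^{\ell-1}$. The character $\chi_u$ is an isomorphism onto $E^\times$, and $y_u$ is nonzero at the points of $\mathcal P$. Thus $y_u$ takes every value in $E^\times$ on $\mathcal P$, and $C$ contains every rational point.

The map $\varphi$ factors through $X'=X/H$, where $H=\chi_u^{-1}(\mathbb F_q^\times)$ has order $q-1$. Therefore
$$\deg C\le\frac{\deg G'}{q-1}=d_\ell.$$

To check smoothness, work over $\overline{\mathbb F}_q$ in the coordinates $\eta_i$. Let $\mathbb T\subset\mathbb P^{\ell-1}$ be the torus on which all coordinates are nonzero. By (5), $\varphi$ maps every point other than the $R_k$ into $\mathbb T$.

The endomorphism $\psi(\eta)=(\eta_{i-1}^q/\eta_i)_i$ of $\mathbb T$ has differential $-1$, so it is étale. It maps $C\cap\mathbb T$ into the line $\Lambda=\{(a-b\lambda^{q^i})_i:(a:b)\in\mathbb P^1\}$. Hence $C\cap\mathbb T$ is a component of the smooth curve $\psi^{-1}(\Lambda\cap\mathbb T)$.

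By (6), $R_k$ maps to the $k$th coordinate point and is its only preimage. The ratio $\eta_{k+1}/\eta_k$ has order $q-1$ at $R_k$, so it is a local parameter at the image of $R_k$ in $X'$. Thus $C$ is smooth at these points too.

Finally, $\#C(\mathbb F_q)/\deg C=1/\beta_q(\ell)>q-1$ and $d_\ell\to\infty$. This gives $D(q)\ge q-1$, and the reverse inequality is proved in [2]. ∎

## IV. EXAMPLES

The matrices of Theorem 3.3 have $m\ge n$. To obtain compression from Theorem 3.2, we need $|U|$ to be much larger than the rank $\rho$. We therefore look for many functions whose zeros all lie in a small set of places.

### A. Covers of the Projective Line

*Theorem 4.1:* Let $q\ge3$ and $1\le j<q^2-q-2$. There are $c=c(q,j)>0$ and a sequence of triples over $\mathbb F_q$ with $m\to\infty$ such that
$$\mu^*\le\frac{q+1+j}{q^2-1},\qquad\log n\ge c\Big(\frac{\log m}{\log\log m}\Big)^{j+1}.$$

*Proof:* Take $Y=\mathbb P^1$, and let $S$ consist of all $q+1$ rational points. Let $D$ be the zero divisor of a monic irreducible polynomial $f_0\in\mathbb F_q[x]$ of degree $w=q+1+j$. Put $Q=q^r$. Let $U$ consist of the functions $f/f_0$ for which
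$$f=f_0+(x^q-x)f_1,\qquad f_1\in E[x],\quad\deg f_1\le j,\tag{7}$$
and $f$ has $w$ distinct roots in $E$. Each such $f$ is monic of degree $w$, so $f/f_0$ has value $1$ on all of $S$, including $\infty$. The coefficients of $\operatorname{div}(f/f_0)+D$ are at most $1\le q-2$.

Over $\overline{\mathbb F}_q$, the separable polynomials of the form (7) are an open subset of an affine space of dimension $j+1$. This subset contains $f_0$, so it is nonempty. The ordered tuples of their roots therefore form a variety of dimension $j+1$.

Choose an absolutely irreducible component of that dimension, defined over $\mathbb F_{q^{r_0}}$. By the Lang–Weil estimate [11], it has $(1+o(1))Q^{j+1}$ points over $E$ as $r\to\infty$ through multiples of $r_0$. For large such $r$, Theorem 3.2 gives the stated bound on $\mu^*$ and
$$\ell(G)\ge|U|\ge\frac{Q^{j+1}}{2\,w!}.$$

The group $\Gamma$ lies in the group generated by $f_0$ and the polynomials $x-\alpha$, $\alpha\in E$. Thus $\rho\le Q+1$, and $\log m\le3Q\log Q$ for large $Q$. This implies $Q\ge\log m/(3\log\log m)$, which proves the bound on $n$. Since $\mu^*<1$, we have $N\ge\ell(G)$, so $m\to\infty$. ∎

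The case $j=1$ is the first row of the table. Over $\mathbb F_3$, for example, it gives $\mu^*\le5/8$ with superpolynomially many columns. Divisors of degree above the genus cannot even give $\mu^*<1$ over this field when $N$ is large.

### B. Covers of Curves With Many Rational Points

From now on we take $r=1$. We find the functions by a pigeonhole argument in a ray class group, in the spirit of the multiplicative lattices of Rosenbloom and Tsfasman [17].

*Lemma 4.2:* Let $q\ge3$. Suppose that a curve of genus $g$ has a set $S$ of $s\ge1$ rational points and a disjoint set $B$ of $b$ places of degree $a$. For every integer $1\le v\le b$, there is a triple with
$$\mu^*\le\frac{av}{(q-1)s},\qquad m\le qs(q-1)^b,\qquad\ell(G)\ge\frac{(b/v)^v}{(4q)^g\,q^s}.$$

*Proof:* There are $\binom bv\ge(b/v)^v$ sums $Z$ of $v$ distinct places of $B$. At least a fraction $(4q)^{-g}$ of them lie in one divisor class. Fix a member $Z_0$ of this collection, and write each member as $Z=Z_0+\operatorname{div}(f_Z)$.

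The functions $f_Z$ have no zero or pole on $S$. Hence at least a fraction $q^{-s}$ of them have the same restriction to $S$. Let $D$ be one of the corresponding divisors, and let $U$ consist of the corresponding quotients $f_Z/f_D$.

These quotients have value $1$ on $S$, and $\operatorname{div}(f_Z/f_D)+D=Z$ has coefficients at most $1$. The group they generate embeds in the group of divisors supported on $B$, so $\rho\le b$. Now apply Theorem 3.2. ∎

*Theorem 4.3:* For every integer $\kappa\ge4$, there is $q_0$ such that every prime power $q\ge q_0$ admits a sequence of triples with $n\to\infty$ and
$$\mu^*\le\frac{1+5/\kappa}{q-1},\qquad\log m=O_{q,\kappa}\big((\log\log n)^\kappa\big).$$

*Proof:* Choose $q_0>8$ so that $A(q)>\kappa$ for all $q\ge q_0$. Take curves of genus $g\to\infty$ with a set $S$ of $s=\kappa g$ rational points. Let $a$ be the least integer with $q^a\ge g^\kappa$, and let $B$ be the set of all places of degree $a$. For large $g$ we have $a\ge2$, and (1) gives $q^a/2\le ab\le2q^a$.

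Put $v=\lceil(\kappa+4)g/a\rceil$. Then $v=o(g)$ and $av\le(\kappa+5)g$. Since $g\le q^{a/\kappa}$,
$$\frac bv\ge\frac{q^{a(1-1/\kappa)}}{2\kappa+10}.$$
As $(\kappa+4)(1-1/\kappa)\ge\kappa+2$, Lemma 4.2 gives
$$\ell(G)\ge(q/4)^g e^{-o(g)}\ge2^g$$
for large $g$. It also gives the stated bound on $\mu^*$ and $\log m=O_{q,\kappa}(g^\kappa)$. ∎

Using places of bounded degree instead, we obtain polylogarithmically many rows.

*Theorem 4.4:* In each of the following cases, there is a sequence of triples over $\mathbb F_q$ with $n\to\infty$, with $m\le(\log n)^{4\sqrt q}$, and with the stated bound on $\mu^*$.

1. If $\varepsilon>0$ and $q\ge q_0(\varepsilon)$ is a square or a power of $2$, then $\mu^*\le(2+\varepsilon)/(q-1)$.
2. If $q$ is any sufficiently large prime power, then $\mu^*\le10/(q-1)$.

*Proof:* 1) Fix an integer $\kappa\ge3/\varepsilon$. Since $A(q)>\sqrt q/2$, there are curves of genus $g\to\infty$ with at least $g\sqrt q/2$ rational points. For large $q$, we may apply Lemma 4.2 with
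$$a=1,\qquad s=\kappa g,\qquad b=\lceil\sqrt q/4\rceil g,\qquad v=(2\kappa+3)g.$$
We obtain $\mu^*\le(2+3/\kappa)/(q-1)$ and, for $q$ large in terms of $\kappa$,
$$\ell(G)\ge\left(\frac{\sqrt q}{4(8\kappa+12)^{2\kappa+3}}\right)^{g}\ge q^{g/4}.$$
Also $m\le q^{2b}\le q^{g\sqrt q}$. Since $\log n\ge\ell(G)$, it follows that $m\le(\log n)^{4\sqrt q}$.

2) By part 1, we may assume that $q$ is odd. We use a class field tower with a moderate number of rational places and many places of degree two. The method of building it goes back to Serre (see [13]).

Put $h=\lfloor\sqrt q/4\rfloor$. Choose distinct $a_1,\dots,a_{2h}\in\mathbb F_q$, and let $f=\prod_i(x-a_i)$. The field $K_0=\mathbb F_q(x,\sqrt f)$ has genus $h-1$. It is contained in
$$K_1=\mathbb F_q(x)\Big(\sqrt{(x-a_i)(x-a_{2h})}:\ 1\le i<2h\Big).$$
Both fields ramify over $\mathbb F_q(x)$ exactly at the points $a_i$, with index $2$. Thus $K_1/K_0$ is unramified and elementary abelian of rank $2h-2$.

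By Weil's bound, the quadratic character sum of $f$ over $\mathbb F_q$ has absolute value at most $(2h-1)\sqrt q\le q/2$. Hence, for large $q$, at least $q/5$ elements $\alpha\in\mathbb F_q$ make $f(\alpha)$ a nonzero square, and at least $q/5$ make it a nonsquare. Let $T$ consist of $h$ rational places of $K_0$ and $b_0=\lfloor h^2/8\rfloor$ places of degree two lying above elements of the second kind.

For an element of the second kind, the decomposition group in $K_1/\mathbb F_q(x)$ has order two and maps onto $\operatorname{Gal}(K_0/\mathbb F_q(x))$. The place of $K_0$ above it therefore splits completely in $K_1$.

Each of the $h$ rational places has a decomposition group of order at most two in $K_1/K_0$. Passing to the fixed field of these groups gives an extension of rank at least $h-2$ in which all of $T$ splits completely. For large $h$,
$$h-2\ge2+2\sqrt{h+b_0+1}.$$
By Theorem 2.2, there are unramified extensions of $K_0$ of degree $e\to\infty$ in which $T$ splits completely. Their constant field is $\mathbb F_q$, because $T$ contains a rational place.

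Such an extension has $s=eh$ rational places and $b=eb_0\ge sh/9$ places of degree two above $T$. Its genus is $e(h-2)+1\le s$. Lemma 4.2 with $a=2$ and $v=5s$ gives $\mu^*\le10/(q-1)$ and, for large $q$,
$$\ell(G)\ge\left(\frac{(h/45)^5}{4q^2}\right)^{s}\ge q^{s/4}.$$
Finally, $m\le q^{2b}\le q^{s\sqrt q}\le(\log n)^{4\sqrt q}$. ∎

## V. CONCLUSION

We have determined the least value of the coherence bound of [12] for every finite field and every dimension $\ell\ge2$. The extremal curves also give the least degree of a smooth curve through all rational points of a projective space, and they show that $D(q)=q-1$. Over all sufficiently large fields, matrices with polylogarithmically many rows come within an absolute constant factor of the limit.

Two gaps remain. For $q\ge3$, the least designed coherence compatible with superpolynomially many columns lies between $1/(q-1)$ and $(q+2)/(q^2-1)$, and we have not found its exact value. Also, the exponent $4\sqrt q$ in Theorem 4.4 grows with $q$. We have not shown that designed coherence $O(1/q)$ is compatible with $m=O_q(\log n)$.
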